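\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{nota}[teo]{Remark}
\newtheorem{ex}[teo]{Example}
\newtheorem{algo}[teo]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Discrete Moreau Envelopes, Compensated Convex Transforms\\
and the Optimal Length of\\ Translation-Invariant Monotone Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compensated convex transforms are compositions of two Moreau envelopes. On a grid of size $h$ in $\R^n$, Zhang, Orlando and Crooks obtain the exact discrete envelope with parameter $\lambda$ after about $m=h^{-1}\sqrt{\osc(f)/\lambda}$ iterations. We determine how far this count can be lowered by fixed translation-invariant schemes in which each pass combines two arrays, after arbitrary shifts and additions of constants. Let $m\ge(16n)^8$. If every pass takes a minimum or a maximum, the least number of passes is $\Theta(n\log^2m)$. If a pass may apply any monotone function that commutes with adding constants, it is $\Theta(n\log m)$. Both statements hold for the envelopes and for the transforms, with absolute constants. For fixed $n$ and $h\to0$, the lower bounds persist for schemes that only converge at some algebraic rate on Lipschitz data. We also show that the second logarithm is the price of translation invariance: on a box with $N^n$ points, $n$ fixed, position-dependent circuits of minima and maxima need, and can achieve, $(\log N)^{1+o(1)}$ gates per point for the exact envelope.
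\end{abstract}

\noindent{\bf Mathematics Subject Classification}: 52A41, 65Y20, 68Q17, 68U10, 90C25

\section{Introduction}

The work presented here falls into two parts. The first constructs monotone schemes that return the exact discrete Moreau envelopes, and hence the discrete compensated convex transforms, after polylogarithmically many passes over the data. The second proves that no scheme of the same kind is shorter by more than a constant factor.

For a bounded $f:\R^n\to\R$ and $\lambda>0$, the Moreau envelopes are
\[
M_\lambda(f)(x)=\inf_y\{f(y)+\lambda|x-y|^2\},\qquad M^\lambda(f)=-M_\lambda(-f),
\]
and the compensated convex transforms of \cite{Zha08} can be written as
\[
C^l_\lambda(f)=M^\lambda(M_\lambda(f)),\qquad C^u_\lambda(f)=M_\lambda(M^\lambda(f)).
\]
In morphological language these four operators are the erosion, dilation, opening and closing by a paraboloid. Their uses in image processing and shape interrogation are surveyed in \cite{OCZ20}.

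Zhang, Orlando and Crooks \cite{ZOC19} restrict $y$ to the grid $h\Z^n$ and compute the resulting envelope by the iteration
\begin{equation}\label{eq:old}
f_0=f,\qquad f_i(x)=\min\{f_{i-1}(x+hr)+(2i-1)\lambda h^2|r|^2:\ r\in\Z^n,\ |r|_\infty\le1\}.
\end{equation}
They show \cite[Section 4]{ZOC19} that if $\osc f=\sup f-\inf f$ is at most $O_f$, the result is exact after $\lfloor m\rfloor+1$ iterations, where
\begin{equation}\label{eq:m}
m=h^{-1}\sqrt{O_f/\lambda}.
\end{equation}
Each step of \eqref{eq:old} is fixed in advance, is the same at every pixel, preserves order and commutes with the addition of constants. We ask how many steps are needed if these four features are kept. With nearest-neighbour stencils about $m$ steps are unavoidable, since information has to travel that far. We therefore allow long shifts and the reuse of earlier arrays. For $m\ge(16n)^8$, the least number of two-point passes is then
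\begin{equation}\label{eq:answer}
\Theta(n\log^2m)\ \text{ with minima and maxima},\qquad
\Theta(n\log m)\ \text{ with general monotone rules}.
\end{equation}

The iteration \eqref{eq:old} descends from decompositions of the paraboloid into small structuring functions \cite{SM92,HM94,EBS01}, whose length is proportional to $m$. Logarithmic decompositions are classical for multiples of a flat convex polygon \cite{Pec85}, but they exploit repeated edges, and the edges of a discrete parabola all have different slopes. The algorithms in \cite{Luc06,FH12} take linear total time, as does the parallel distance transform of \cite{CTMT10}. They branch on the data and access memory in a data-dependent way, so our lower bounds do not concern them, and we do not improve their operation counts. Jump flooding \cite{RT06} makes logarithmically many passes, but it propagates coordinates and is not exact in general. For the schemes considered here we know of no earlier exact construction of length $o(m)$, and of no superlogarithmic lower bound when maxima are allowed.

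Several of our tools have well-known antecedents. The splitting into residue classes is that of the fast Fourier transform \cite{CT65}, and Theorem \ref{thm:box} profits from cheap twiddle factors in short transforms, as does \cite{Fur09}. Repeated folding, used in Proposition \ref{prop:stair}, is a standard way to produce many linear pieces with few operations. It appears in \cite{BN01}, and for a single parabola in \cite{Yar17,HY21}. The tracing of a path through a monotone circuit is due to Karchmer and Wigderson \cite{KW90}, and the lower bound in Theorem \ref{thm:box} is a shifting-graph argument in the manner of \cite{PV76}. The new ingredients are the exact recursion of Section \ref{sec:scheme} and the counting argument for the $n\log^2m$ bound. That argument shows that two traced paths in a short scheme must meet frequently, and that two short pieces of these paths then determine the slope of the data. There are too few short pieces to account for all slopes.

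Section \ref{sec:not} defines the schemes and Section \ref{sec:main} states the results. Section \ref{sec:scheme} describes the algorithm, Section \ref{sec:ex} illustrates it, and Section \ref{sec:conc} concludes. The proofs are collected in the Appendix.

\section{Notation and Preliminaries}\label{sec:not}

Logarithms are to base $2$, and $C$ denotes absolute constants. Replacing $f$ by $f(h\,\cdot)/(\lambda h^2)$, we take $\lambda=h=1$. The bound on the oscillation then reads $\osc f\le m^2$. For bounded $f$ put
\[
Mf(x)=\inf_y\{f(y)+|x-y|^2\},\qquad M^*f=-M(-f),\qquad C^l=M^*M,\qquad C^u=MM^*.
\]
We call these the four \emph{discrete operators} when $y$ ranges over $\Z^n$, and the four \emph{continuous operators} when $y$ ranges over $\R^n$.

\begin{defi}
A \emph{rule} is a function $\Phi:\R^2\to\R$ that is non-decreasing in each variable and satisfies $\Phi(u+c,v+c)=\Phi(u,v)+c$. A \emph{monotone scheme of length $S$} is an operator $T=G_S$ on functions $f:\Z^n\to\R$, given by $G_0f=f$ and the \emph{passes}
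\begin{equation}\label{eq:pass}
G_if(x)=\Phi_i\big(G_jf(x+s)+a,\ G_{j'}f(x+s')+a'\big),\qquad i=1,\dots,S.
\end{equation}
The rule $\Phi_i$, the indices $j,j'<i$, the shifts $s,s'\in\Z^n$ and the constants $a,a'\in\R$ depend only on $i$. The scheme is \emph{morphological} if every $\Phi_i$ is $\min$ or $\max$. Its \emph{reach} is the largest $|y-x|_\infty$ for which $f(y)$ is read in evaluating $Tf(x)$.
\end{defi}

Applied along each axis in turn, \eqref{eq:old} is a morphological scheme of length $2n(\lfloor m\rfloor+1)$. Averages are rules, so a fixed number of steps of the convex envelope iteration in \cite[Algorithm 2]{ZOC19} is a monotone scheme. By induction, every $G=G_i$ satisfies
\begin{equation}\label{eq:comp}
f\ge g(\cdot-z)+c\quad\Longrightarrow\quad Gf\ge (Gg)(\cdot-z)+c\qquad(z\in\Z^n,\ c\in\R).
\end{equation}
The operator $f\mapsto-T(-f)$ is a scheme of the same type and length as $T$.

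\begin{defi}
A \emph{circuit} on finitely many real inputs is a sequence of \emph{gates} $\min(u+a,v+b)$ or $\max(u+a,v+b)$, where $a,b$ are constants and $u,v$ are inputs or earlier gates. Each output is a gate or an input, plus a constant.
\end{defi}

Apart from minima, our constructions use one family of rules, the \emph{staircases}
\[
\Gamma_{\alpha,\beta}(u,v)=\max_{l\in\Z}\min\{u+l\alpha,\ v-l\beta\},\qquad \alpha\ge0,\ \beta>0.
\]

\begin{prop}\label{prop:stair}
Let $\Gamma=\Gamma_{\alpha,\beta}$ and $\omega=\alpha+\beta$. Then $\Gamma$ is a rule whose value lies between its arguments, and:
\begin{itemize}
\item[$(i)$] $\Gamma(u,v)=u+l\alpha$ if $l\in\Z$ and $l\omega\le v-u\le l\omega+\beta$;
\item[$(ii)$] $\Gamma(u,v)\le(\beta u+\alpha v)/\omega$, with equality if $v-u\in\omega\Z$;
\item[$(iii)$] for each integer $j\ge0$, some circuit with $8j+10$ gates agrees with $\Gamma$ whenever $|u-v|\le2^j\omega$.
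\end{itemize}
\end{prop}

\section{Main Results}\label{sec:main}

We begin with the upper bounds, which need no regularity of the data.

\begin{teo}\label{thm:up}
Let $n\ge1$, $m\ge8$ and $\nu=\lceil\log m\rceil$. There are a monotone scheme of length at most $16n\nu$ and a morphological scheme of length at most $128n\nu^2$, both of reach less than $5m$, that return the discrete envelope $Mf$ exactly for every $f:\Z^n\to\R$ with $\osc f\le m^2$. The same holds for $M^*$ and, with lengths and reach doubled, for $C^l$ and $C^u$.
\end{teo}

\begin{nota}
By \cite[Theorem 3.1]{ZOC19}, the local transforms on a bounded domain are the global transforms of the extension of $f$ by $\inf f$ or $\sup f$. These extensions have the same oscillation as $f$. Theorem \ref{thm:up} therefore applies to them, and only a frame of width $O(m)$ around the data is needed.
\end{nota}

The lower bounds hold under a much weaker requirement than exactness. Let $\mathcal F_m$ be the class of $2m$-Lipschitz functions $f:\R^n\to\R$ with $\osc f\le m^2$. A scheme $T$ is \emph{$\varepsilon$-accurate} for an operator $P$ if $|Tf-Pf|\le\varepsilon$ on $\Z^n$ for every $f\in\mathcal F_m$.

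\begin{teo}\label{thm:low}
Let $P$ be one of the four discrete or four continuous operators. Let $\varepsilon\ge0$ and suppose that
\begin{equation}\label{eq:R}
R:=\frac m{\sqrt{1+\varepsilon}}\ge(16n)^8 .
\end{equation}
If a monotone scheme of length $S$ is $\varepsilon$-accurate for $P$, then $S\ge\frac n2\log R$. If the scheme is morphological, then
\[
S\ge\frac n{400}\log^2R .
\]
\end{teo}

The case $\varepsilon=0$, together with Theorem \ref{thm:up}, gives \eqref{eq:answer}. The dependence on $\varepsilon$ is sharp as well.

\begin{coro}\label{cor:eps}
Assume \eqref{eq:R}. Let $P$ be one of the discrete operators, or one of the continuous operators if $\varepsilon\ge4m\sqrt n$. The least length of an $\varepsilon$-accurate scheme for $P$ is $\Theta(n\log R)$ among monotone schemes and $\Theta(n\log^2R)$ among morphological schemes, with absolute constants.
\end{coro}

\begin{nota}\label{rem:min}
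$(i)$ In the original units, $\mathcal F_m$ consists of the functions with oscillation at most $O_f$ and Lipschitz constant at most $2\sqrt{\lambda O_f}$. An error $\delta$ corresponds to $R^2=O_f/(\lambda h^2+\delta)$. So for fixed $n$, $\lambda$ and $O_f$, any family of morphological schemes with error $O(h^a)$ on this class, $a>0$, has length $\Omega(\log^2(1/h))$. Settling for the first-order accuracy of \cite[Corollary 4.4]{ZOC19} in place of the exact discrete answer saves only a constant factor.

$(ii)$ Although $M$ is an erosion, the maxima in Theorem \ref{thm:up} cannot be dispensed with. Let $n=1$ and suppose that an exact scheme of reach at most $5m$ uses minima only. Apply it to $f(y)=\theta y$, made constant for $y\ge5m$ and for $y\le-5m$, with $|\theta|\le m/10$. Then $Tf(0)=\min_{k\in\Z}(k^2+\theta k)$ has $\Omega(m)$ linear pieces in $\theta$. It is also the length of a shortest path in an acyclic graph with $V=O(S)$ vertices and edge lengths affine in $\theta$. Gusfield proved that such a function has at most $V^{\log V+O(1)}$ pieces (see \cite[Section 1]{GR19}). Hence $S\ge2^{\Omega(\sqrt{\log m})}$.
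\end{nota}

Finally, we let the operations vary from pixel to pixel. On the box $\Omega=\{0,\dots,N-1\}^n$, the discrete form of the local envelope of \cite{ZOC19} is $M_\Omega f(z)=\min_{y\in\Omega}\{f(y)+|y-z|^2\}$, $z\in\Omega$.

\begin{teo}\label{thm:box}
Let $N\ge4$. The least number $S$ of gates in a circuit that computes $M_\Omega f$ for every $f:\Omega\to\R$ satisfies
\[
2^{-n}\,n\log N\ \le\ \frac S{N^n}\ \le\ 2^{C\sqrt{\log\log N}}\,n\log N .
\]
\end{teo}

By duality and composition, the upper bound also holds for the mixed envelopes on $\Omega$.

\section{Numerical Scheme}\label{sec:scheme}

Since $M$ factors over the coordinate axes, we describe the scheme for $n=1$. The odd-numbered steps of \eqref{eq:old} have increments $1,5,9,\dots$ and the even-numbered steps have increments $3,7,11,\dots$. Their partial sums are
\[
p(s)=2s^2-s,\qquad q(t)=2t^2+t,
\]
and for integers $s,t$ we have
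\begin{equation}\label{eq:pq}
p(s)+q(t)-(s+t)^2=(s-t)(s-t-1)\ge0 .
\end{equation}
The scheme performs the shift $s$ from coarse to fine scales, and then the shift $t$ from fine to coarse scales. At scale $r$ it holds four arrays, one for each progression
\[
\Lambda_{r,c}=r(c+4\Z).
\]
The second index of every array is read modulo $4$.

\begin{algo}\label{algo}
Let $\nu\ge3$ and $N=2^{\nu-1}$.
\begin{enumerate}
\item Set $F_{N,c}(x)=f(x-cN)+p(cN)$ for $c=-1,0,1,2$.
\item For $r=N/2,N/4,\dots,1$, set
\begin{gather*}
I_{r,c}(x)=\Gamma_{1,1}\big(F_{2r,c}(x-r),\,F_{2r,c+1}(x+r)\big)-2r^2\qquad(c=0,1,2,3),\\
F_{r,2c}=\min\{F_{2r,c},F_{2r,c+2}\},\qquad F_{r,2c+1}=\min\{I_{r,c},I_{r,c+2}\}\qquad(c=0,1).
\end{gather*}
\item Set all four arrays $H_{1,c}$ equal to $\min\{F_{1,0},F_{1,1},F_{1,2},F_{1,3}\}$.
\item For $r=1,2,4,\dots,N/8$ and $c=0,1,2,3$, with $\alpha=32r^2$, set
\begin{gather*}
B_{r,c}(x)=\Gamma_{\alpha,3\alpha}\big(H_{r,2c+1}(x-r),\,H_{r,2c+1}(x+3r)-(c-\tfrac12)\alpha\big)+(8c+2)r^2+r,\\
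H_{2r,c}=\min\{H_{r,2c},B_{r,c}\}.
\end{gather*}
This step is empty if $N=4$.
\item With $r=N/4$, return $Tf(x)=\min_{-4\le j\le3}\{H_{r,j}(x-jr)+q(jr)\}$.
\end{enumerate}
\end{algo}

Step 2 interpolates between neighbouring shifts. Interpolation loses height near a concave corner, but there is just enough room there to absorb the loss. In Step 4 the cost of a further shift by $r$ depends on the shift that remains to be made. The staircase recovers that remaining shift from a finite difference.

\begin{teo}\label{thm:algo}
Algorithm \ref{algo} is a monotone scheme of length $16\nu-22$. For every bounded $f:\Z\to\R$ and every $x\in\Z$,
\[
\inf_{k\in\Z}\{f(x-k)+k^2\}\ \le\ Tf(x)\ \le\ \min_{|k|<2^\nu}\{f(x-k)+k^2\}.
\]
\end{teo}

\section{Examples}\label{sec:ex}

The numbers in this section are obtained from the formulae above. We report no machine experiments.

\begin{ex}\textbf{One staircase.}
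For $r=c=1$, Step 4 maps $u=H_{1,3}(x-1)$ and $v=H_{1,3}(x+3)$ to $u+11$ whenever $16\le v-u\le112$. If $H_{1,3}=p$ and $x=5$, then $(u,v)=(28,120)$ and the result is $39$. A remaining shift by $2$ costs $q(2)=10$, which gives the correct value $49$ at the point $7$. If $H_{1,3}(x)=-q(-x)$ and $x=-2$, then $(u,v)=(-21,-1)$ and the result is $-10=-q(2)$. The differences $92$ and $20$ lie on the same flat step. In the proof, these two profiles serve as upper and lower barriers for arbitrary data.
\end{ex}

\begin{ex}\textbf{Passes per axis.}
\begin{center}
\begin{tabular}{|l|r|r|r|r|r|}\hline
$m$&$2^4$&$2^6$&$2^8$&$2^{10}$&$2^{14}$\\\hline
Iteration \eqref{eq:old}&34&130&514&2050&32770\\
Algorithm \ref{algo}&42&74&106&138&202\\
Its morphological form, by \eqref{eq:count}&1466&3946&7450&11978&24106\\\hline
\end{tabular}
\end{center}
Algorithm \ref{algo} is already shorter than \eqref{eq:old} for moderate $m$. Its morphological form, whose constant we have not optimized, is shorter only for very large $m$.
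\end{ex}

\section{Conclusions}\label{sec:conc}

The iteration count \eqref{eq:m} is of the right order for nearest-neighbour stencils. With long shifts and $m\ge(16n)^8$, the optimal length of a fixed translation-invariant scheme is $\Theta(n\log^2m)$ for minima and maxima and $\Theta(n\log m)$ for general rules. The lower bounds apply directly to $C^l$ and $C^u$. Within these two classes, therefore, no route to the compensated convex transforms beats the route through the mixed Moreau envelopes by more than a constant factor. We leave open whether the factor $2^{C\sqrt{\log\log N}}$ in Theorem \ref{thm:box} can be removed.

\appendix
\section{Appendix: Proofs of main results}

\noindent{\bf Proof of Proposition \ref{prop:stair}.}
The $l$-th minimum equals $u+l\alpha$ if $l\omega\le v-u$, and $v-l\beta$ if $l\omega\ge v-u$. Hence
\[
\Gamma(u,v)=\max\{u+l\alpha,\ v-(l+1)\beta\}\qquad\text{if }l\omega\le v-u\le(l+1)\omega .
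\]
This gives $(i)$ and $\Gamma(u,u)=u$. The definition shows that $\Gamma$ is a rule, so its value lies between its arguments. For $(ii)$, bound each minimum by the mean of its entries with weights $\beta/\omega$ and $\alpha/\omega$. The case of equality follows from $(i)$.

For $(iii)$ we compute $\Gamma(u,v)$ and $\Gamma(v,u)$ together. Two gates give $a=\min(u,v)$ and $b=\max(u,v)$. The numbers $A=\Gamma(a,b)$ and $B=\Gamma(b,a)$ lie in $[a,b]$, so six more gates give
\[
\Gamma(u,v)=\min\{\max(A,u),\max(B,v)\},\qquad \Gamma(v,u)=\min\{\max(A,v),\max(B,u)\}.
\]
If $j=0$, then $A=\max(a,b-\beta)$ and $B=\max(a,b-\alpha)$, for a total of ten gates. If $j\ge1$, put $k=2^{j-1}$. Then
\[
A=\Gamma(a+k\omega,b)-k\beta,\qquad B=\Gamma(b,a+k\omega)-k\alpha,\qquad |a+k\omega-b|\le k\omega,
\]
so one copy of the circuit for $j-1$ supplies both $A$ and $B$. \hfill\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:algo}.}
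Step 1 is absorbed into the shifts and constants of later passes. Steps 2 to 5 take $8(\nu-1)$, $3$, $8(\nu-3)$ and $7$ passes, which add up to $16\nu-22$. By \eqref{eq:comp} it suffices to prove two implications:
\begin{itemize}
\item[(U)] if $f(0)\le0$, then $Tf(k)\le k^2$ for $-2N\le k<2N$;
\item[(L)] if $f(y)\ge-y^2$ for all $y$, then $Tf(0)\ge0$.
\end{itemize}

\textit{Steps 1--3 under} (U). We claim that $F_{r,c}(s)\le p(s)$ for $s\in\Lambda_{r,c}\cap[-N,2N]$. This is clear for $r=N$. Let $s\in(\Lambda_{2r,c}+r)\cap[-N,2N]$. Then $s\pm r\in[-N,2N]$, because $2r$ divides $N$. By induction and Proposition \ref{prop:stair}$(ii)$,
\[
I_{r,c}(s)\le\tfrac12\big(p(s-r)+p(s+r)\big)-2r^2=p(s).
\]
The claim follows, since
\begin{equation}\label{eq:union}
\Lambda_{r,2c}=\Lambda_{2r,c}\cup\Lambda_{2r,c+2},\qquad\Lambda_{r,2c+1}=\Lambda_{r,2c}+r .
\end{equation}

\textit{Steps 1--3 under} (L). For $t\in\Z$ put
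\[
\psi(t,\Lambda)=\min_{s\in\Lambda}(s-t)(s-t-1)=\dist^2(t+\tfrac12,\Lambda)-\tfrac14,
\]
which is a non-negative even integer. We claim that
\begin{equation}\label{eq:L1}
F_{r,c}(-t)\ge-q(t)+\psi(t,\Lambda_{r,c})\qquad\text{for all }t\in\Z .
\end{equation}
For $r=N$ this follows from \eqref{eq:pq}. For the arrays $F_{r,2c}$ the induction step is immediate from \eqref{eq:union}. The arguments of the staircase in $I_{r,c}(-t)$ are at least
\[
u=-q(t+r)+\psi(t+r,\Lambda_{2r,c}),\qquad v=-q(t-r)+\psi(t-r,\Lambda_{2r,c+1}).
\]
As $q(t+r)-q(t-r)=8tr+2r$, the difference $v-u$ is even, so $\Gamma_{1,1}(u,v)=(u+v)/2$. Let $w=t+\frac12-(2c+1)r$ and $e=\dist(w,4r\Z)$. The two distances that enter $u$ and $v$ are $\dist(w\pm2r,8r\Z)$, and they equal $2r+e$ and $2r-e$ in some order. Therefore
\[
I_{r,c}(-t)\ge-\big(q(t)+2r^2\big)+\big(4r^2+e^2-\tfrac14\big)-2r^2=-q(t)+\psi(t,\Lambda_{r,2c+1}).
\]
The right side is the same for $c$ and $c+2$, which proves \eqref{eq:L1}.

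\textit{The rule in Step 4.} Write $B_{r,c}(x)=\Psi\big(H_{r,2c+1}(x-r),H_{r,2c+1}(x+3r)\big)$. Let $t=2r(c+4l)\in\Lambda_{2r,c}$, so that $16rt=(c+4l)\alpha$. Proposition \ref{prop:stair}$(i)$ gives
\begin{equation}\label{eq:flat}
\Psi(u,v)=u+q(t+r)-q(t)\qquad\text{if }\ -16r^2\le v-u-16rt\le80r^2 .
\end{equation}
Note that $t\in\Lambda_{r,2c}$, while $t-3r$, $t+r$ and $t+5r$ belong to $\Lambda_{r,2c+1}$.

\textit{Steps 4--5 under} (L). We claim that $H_{r,c}(-t)\ge-q(t)$ for $t\in\Lambda_{r,c}$. For $r=1$ use \eqref{eq:L1}. For $t\in\Lambda_{2r,c}$, the arguments of $\Psi$ in $B_{r,c}(-t)$ are at least $u=-q(t+r)$ and $v=-q(t-3r)$. Here $v-u=16rt-16r^2+4r$, so monotonicity and \eqref{eq:flat} give $B_{r,c}(-t)\ge-q(t)$. The same bound holds for $H_{r,2c}(-t)$ by induction. This proves the claim, and Step 5 gives $Tf(0)\ge0$.

\textit{Steps 4--5 under} (U). We claim that for integers $0\le e<2r$,
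\begin{equation}\label{eq:U2}
H_{r,c}(t+e)\le(2t+e)^2-q(t)\qquad\text{if }t\in\Lambda_{r,c}\cap[-N,2N-5r].
\end{equation}
For $r=1$ the right side is $p(t+e)$ by \eqref{eq:pq}, so the claim has been proved above. Now let $t\in\Lambda_{2r,c}\cap[-N,2N-10r]$, $0\le e<4r$ and $k=2t+e$. If $e<2r$, use $H_{2r,c}\le H_{r,2c}$. Otherwise apply \eqref{eq:U2} to the pairs $(t+r,e-2r)$ and $(t+5r,e-2r)$. It shows that the arguments of $\Psi$ in $B_{r,c}(t+e)$ are at most
\[
u=k^2-q(t+r),\qquad v=(k+8r)^2-q(t+5r).
\]
Here $v-u-16rt=16re+16r^2-4r\in[0,80r^2]$. So \eqref{eq:flat} gives $B_{r,c}(t+e)\le k^2-q(t)$, which completes the induction.

Finally let $r=N/4$. Every integer $k\in[-2N,2N)$ equals $2t+e$ with $t=jr$, $-4\le j\le3$ and $0\le e<2r$. Then $-N\le t\le2N-5r$, and $Tf(k)\le H_{r,j}(t+e)+q(t)\le k^2$. \hfill\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:up}.}
Let $n=1$, and note that $N<m\le2N$. If $\osc f\le m^2$ and $|k|\ge m$, then $f(x-k)+k^2\ge f(x)$. Thus the two bounds in Theorem \ref{thm:algo} coincide. The reach is at most $2N+N+3N/4+N<5m$.

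To obtain a morphological scheme we bound the arguments of the staircases. Suppose first that $f\equiv0$. Every rule used lies between its arguments, so all arguments are bounded in modulus by the accumulated constants,
\[
8N^2+\sum_{r\le N/2}2r^2+\sum_{r\le N/8}(80+27)r^2<11N^2,
\]
where the sums run over powers of $2$. By \eqref{eq:comp}, for general $f$ the two arguments of a staircase differ by at most $\osc f+22N^2\le2^{2\nu+3}$. Since $\omega\ge2$, Proposition \ref{prop:stair}$(iii)$ applies with $j=2\nu+2$. There are $8\nu-16$ staircases and $8\nu-6$ minima, so the new length is at most
\begin{equation}\label{eq:count}
(8\nu-16)(16\nu+26)+8\nu-6=128\nu^2-40\nu-422 .
\end{equation}
Envelopes do not increase the oscillation. We may therefore compose these schemes along the $n$ axes, and then with their duals. \hfill\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:low}.}
By duality we may assume that $P$ is $M$ or $C^l$. Put $\rho=\lceil\sqrt{1+2\varepsilon}\,\rceil$, so that $2\varepsilon\le\rho^2$ and $m/\rho\ge R/3$. Let $J\ge2$ be an integer with
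\begin{equation}\label{eq:adm}
d:=\rho J\sqrt n\le m/8 .
\end{equation}
In particular $\rho\le d/2\le m/16$. Put $Q=\rho\{0,\dots,J-1\}^n$ and fix $K\in\Z^n$ with $|K|_\infty\le m/(8\sqrt n)$. Every $w\in K+Q$ satisfies $|w-K|\le d$ and $|w|\le m/4$.

\textit{Step 1: test functions.} For non-empty $W\subset K+Q$ define
\[
L(y)=-\min\{|y|^2,m^2/4\},\qquad U_W(y)=\min\Big\{m^2/4,\ \min_{w\in W}\big(2m|y-w|-|w|^2\big)\Big\}.
\]
Both belong to $\mathcal F_m$. As $L$ is $m$-Lipschitz, $U_W-L\ge\min\{m^2/4,\ m\dist(\cdot,W)\}\ge0$. Hence
\begin{equation}\label{eq:near}
U_W(y)\le L(y)+\rho^2\quad\Longrightarrow\quad\dist(y,W)\le\rho/16 .
\end{equation}
We now specify $J^n$ \emph{tests} $(W,x)$ with $PU_W(x)\le PL(x)$. The verification is the same for the discrete and the continuous operators.

If $P=M$, take $x=0$ and $W=\{w\}$ for each $w\in K+Q$. Then $MU_W(0)\le0\le ML(0)$.

If $P=C^l$, let $W$ consist of the $2^n$ vertices of $K+Q$, and take each $x\in K+Q$. Since $x$ lies in the convex hull of $W$,
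\[
C^lU_W(x)\le-|x|^2+\sup_z\min_{w\in W}2z\cdot(x-w)\le-|x|^2\le ML(0)-|x|^2\le C^lL(x).
\]

By accuracy, every test satisfies
\begin{equation}\label{eq:test}
TU_W(x)\le TL(x)+\rho^2 .
\end{equation}
Suppose that for each test we choose a point $y$ with $U_W(y)\le L(y)+\rho^2$. Then
\begin{equation}\label{eq:sep}
\text{at least $(J/2)^n$ of the vectors $y-x$ are pairwise at least $\rho/2$ apart in }|\cdot|_\infty .
\end{equation}
For $M$ this follows at once from \eqref{eq:near}. For $C^l$, keep the tests whose points $y$ lie near the most frequently occurring vertex.

\textit{Step 2: monotone schemes.} The value $Tf(x)$ depends only on $f$ on $x+\Sigma$, for a fixed set $\Sigma$ of at most $2^S$ points. By \eqref{eq:test} and monotonicity, for each test some $y\in x+\Sigma$ has $U_W(y)\le L(y)+\rho^2$. So $2^S\ge(J/2)^n$. The largest $J$ allowed by \eqref{eq:adm} has $J/2\ge R/(96\sqrt n)\ge\sqrt R$. This proves the first assertion, and in particular $S\ge1$. From now on $T$ is morphological.

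\textit{Step 3: contact points see the slope $-2K$.} Put $V=U_{K+Q}$, so that $L\le V\le U_W$. For $G=G_i$, call $t\in\Z^n$ a \emph{contact point} of $G$ if $GV(t)\le GL(t)+\rho^2$. We claim that any two contact points of $G$ satisfy
\begin{equation}\label{eq:slope}
\big|GL(t)-GL(t')+2K\cdot(t-t')\big|\le d^2+\rho^2 .
\end{equation}
Let $c(z)=\min\{|z|^2-2K\cdot z-2d|z|,\ 3m^2/16\}$. Since $|K|+d\le m/4$, we have $c(z)\ge-m^2/16$. For $w\in K+Q$,
\[
-|w|^2-L(w-z)=\min\{|z|^2-2w\cdot z,\ m^2/4-|w|^2\}\ge c(z).
\]
As $L$ is non-positive and $m$-Lipschitz, it follows that $V\ge L(\cdot-z)+c(z)$ everywhere. Take $z=t-t'$ and apply \eqref{eq:comp} to $z$ and to $-z$. This gives
\[
c(z)-\rho^2\le GL(t)-GL(t')\le\rho^2-c(-z).
\]
Thus $c(z)+c(-z)\le2\rho^2<m^2/8$, so neither $c(z)$ nor $c(-z)$ equals $3m^2/16$. The left side of \eqref{eq:slope} is therefore at most $\rho^2+2d|z|-|z|^2\le\rho^2+d^2$.

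\textit{Step 4: tracing paths.} For each test we walk backwards through the scheme, starting from index $S$ and position $x$. At $(i,t)$ with $i\ge1$ we choose an argument in \eqref{eq:pass}. If $\Phi_i=\min$, we take one that attains the minimum on input $U_W$. If $\Phi_i=\max$, we take one that attains the maximum on input $L$. If the chosen argument has data $j,s,a$, we move to $(j,t+s)$. In both cases
\[
G_iU_W(t)\ge G_jU_W(t+s)+a,\qquad G_iL(t)\le G_jL(t+s)+a .
\]
So the gap $G_iU_W-G_iL$ does not increase along the path, and it stays in $[0,\rho^2]$ by \eqref{eq:test}. Every position visited is thus a contact point, and \eqref{eq:sep} applies to the final positions $y$.

Consider a piece of a path from $(i,t)$ to $(j,t+\sigma)$, whose constants add up to $A$. The same inequalities give
\[
G_iL(t)\le G_jL(t+\sigma)+A\le G_iU_W(t)\le G_iL(t)+\rho^2 .
\]
Suppose that a piece of another path also runs from index $i$ to index $j$, with total shift $\sigma'$ and total constant $A'$. Applying \eqref{eq:slope} to $G_i$ and to $G_j$, we obtain
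\begin{equation}\label{eq:slab}
\big|A-A'-2K\cdot(\sigma-\sigma')\big|\le2d^2+3\rho^2\le3d^2 .
\end{equation}

\textit{Step 5: two paths meet frequently.} Let $D\ge1$ be an integer and choose $J=\lfloor2e^{S/(nD)}\rfloor+1$. Assume for the moment that \eqref{eq:adm} holds. By \eqref{eq:sep}, there are more than $e^{S/D}$ paths whose total shifts are pairwise at least $\rho/2$ apart.

List the positive indices visited by such a path, in order. Cut the list into $b$ blocks of length $D$ and a remainder of length less than $D$. A \emph{transversal} of the path is a set consisting of one index from each full block. There are $D^b$ transversals $Z$, so their weights $D^{-|Z|}$ add up to $1$. On the other hand,
\[
\sum_{Z\subset\{1,\dots,S\}}D^{-|Z|}=(1+1/D)^S\le e^{S/D}.
\]
Hence two of our paths have a common transversal $Z$. Cut both at the indices in $Z$. This produces at most $S$ pairs of pieces. The two pieces of a pair have the same first index and the same last index, and each has fewer than $2D$ steps. Since the total shifts are $\rho/2$ apart, some pair satisfies both \eqref{eq:slab} and
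\begin{equation}\label{eq:big}
|\sigma-\sigma'|_\infty\ge\rho/(2S).
\end{equation}

\textit{Step 6: counting slopes.} The data $(\sigma,A)$ of a piece are determined by its first index and its sequence of binary choices. So the scheme contains at most $S\,16^D$ pairs of pieces with a common first index and fewer than $2D$ steps each, and this collection does not depend on $K$.

Fix a pair satisfying \eqref{eq:big}, and a coordinate in which the norm in \eqref{eq:big} is attained. Once the other coordinates of $K$ are given, \eqref{eq:slab} confines this coordinate to an interval of length $6Sd^2/\rho$, hence to at most $7Sd^2/\rho$ values. Each coordinate of $K$ has at least $m/(8\sqrt n)$ possible values. By Step 5 every $K$ is accounted for by some pair, so
\begin{equation}\label{eq:final}
m/\rho\le56\,n^{3/2}S^2\,16^DJ^2 .
\end{equation}
If \eqref{eq:adm} fails, then $m/\rho<8J\sqrt n$, and \eqref{eq:final} holds trivially.

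Now put $\theta=\sqrt{S/n}$ and $D=\lceil\theta\rceil$, so that $J\le3e^\theta$. Using $\theta^4\le2^{3\theta}$ and $e^2\le2^3$, we get
\[
R\le3\cdot56\cdot16\cdot9\;n^{7/2}\,\theta^4\,16^\theta e^{2\theta}\le(16n)^4\,2^{10\theta}\le\sqrt R\;2^{10\theta}.
\]
Hence $\theta\ge\frac1{20}\log R$, which is the second assertion. \hfill\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor:eps}.}
Only the upper bounds remain. Let $\kappa=\max\{1,\lfloor\varepsilon/(4m\sqrt n)\rfloor\}$, and restrict $y-x$ to $\kappa\Z^n$ in each envelope.

If $\varepsilon<4m\sqrt n$, then $P$ is discrete and $\kappa=1$, so nothing changes. Otherwise round each coordinate of $y-x$ towards zero. This does not increase $|y-x|$, so the restriction changes an envelope of a $2m$-Lipschitz function by at most $2m\kappa\sqrt n\le\varepsilon/2$. Envelopes preserve Lipschitz bounds and are non-expansive in the supremum norm. Hence $P$ changes by at most $\varepsilon$.

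On each coset of $\kappa\Z^n$, the restricted operator is a rescaled discrete operator with $m/\kappa$ in place of $m$. In both cases $m/\kappa\le16\sqrt n\,R^2\le R^3$. Apply Theorem \ref{thm:up} with $R^3$ in place of $m$, scaling shifts by $\kappa$ and values by $\kappa^2$. \hfill\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:box}.}
\textit{Lower bound.} For $y,z\in\Omega$ let $L_z=-|\cdot-z|^2$, and let $U_y$ equal $0$ at $y$ and $nN^2$ elsewhere. Then $U_y\ge L_z+|y-z|^2$, with equality only at $y$, and these two inputs give the same output at $z$. Tracing back as in Step 4 above gives a path from output $z$ to input $y$, on which every gate $G$ satisfies $G(U_y)=G(L_z)+|y-z|^2$.

Suppose that $G$ also lies on the path of $(y',z')$. Add the inequalities $G(U_y)\ge G(L_{z'})+|y-z'|^2$ and $G(U_{y'})\ge G(L_z)+|y'-z|^2$. The result is $(y-y')\cdot(z-z')\le0$. So each gate lies on at most one path for each value of $z-y$, and thus on at most $(2N)^n$ paths. For fixed $z$ the $N^n$ paths form a binary prefix code, so their mean length is at least $n\log N$. Therefore $(2N)^nS\ge N^{2n}n\log N$.

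\textit{Upper bound: preparation.} By separability let $n=1$, and write $S(N)$ for the least number of gates. Any map
\[
(u_j)_j\mapsto\big(\min_j\{u_j+a_i+b_j+\kappa ij\}\big)_i,\qquad\kappa\ne0,
\]
with $i$ and $j$ each ranging over at most $N$ consecutive integers, needs at most $S(N)$ gates. Indeed, we may add constants, rescale, reverse the order of the inputs, and set surplus inputs equal to another input plus a large constant. We call such a map a \emph{transform of order $N$}.

We may assume that $N=2^\nu$. We shall prove that if $\nu=\nu_1+\dots+\nu_k$ with integers $\nu_i\ge5$, then
\begin{equation}\label{eq:rec}
\frac{S(2^\nu)}{2^\nu}\le C\sum_{i=1}^k\Big(\frac{S(2^{\nu_i})}{2^{\nu_i}}+\nu\Big).
\end{equation}
Let $Y=\{0,\dots,32N-1\}$ and $g(z)=\min_{y\in Y}\{f(y)+(y-z)^2\}$. It suffices to compute numbers $\tilde g(z)$, $z\in Y$, such that
\begin{equation}\label{eq:goal}
g(z)\le\tilde g(z)\le f(y)+(y-z)^2\qquad\text{for all }y\in Y\text{ with }y\equiv z\ (\mathrm{mod}\ 2).
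\end{equation}
For we can then make the odd inputs large and keep the even outputs.

We use scales from $1$ to $N$ with successive ratios $2^{\nu_i}$. Let $r<r'$ be consecutive scales, and put $\mu=r'/r$ and $E=32r\Z\cap[0,r')$. Each residue class $\Lambda$ modulo $32r$ is a disjoint union of $32$ sets $\cB+E$, where each $\cB$ is a class modulo $32r'$. Fix such decompositions. Below, $X\in r'\Z$ and $\xi\in r\Z\cap[0,r')$.

\textit{From coarse to fine.} For $x\in r\Z$ and each class $\Lambda$ modulo $32r$, we construct $F_r(x,\Lambda)$ such that
\begin{itemize}
\item[(a)] $F_r(x,\Lambda)\le f(y)+2(x-y)^2$ for $y\in\Lambda\cap Y$;
\item[(b)] $F_r(x,\Lambda)\ge g(z)+\min_{y\in\Lambda}\{2(x-y)^2-(y-z)^2\}$ for $z\in Y$.
\end{itemize}
The minimum in (b) equals $-2(x-z)^2+\dist^2(2x-z,\Lambda)$. At scale $N$ the class $\Lambda$ contains exactly one $y\in Y$, and we take $F_N(x,\Lambda)=f(y)+2(x-y)^2$.

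To pass from $r'$ to $r$, write $x=X+\xi$ and $\theta=\xi/r'$. For each $\cB$ belonging to $\Lambda$ and each $\zeta\in\{\xi,\xi-r'\}$, put
\[
u_\zeta=\min_{\eta\in E}\{F_{r'}(x-\zeta,\cB+\eta)-4\zeta\eta\}+4\zeta x-2\zeta^2 .
\]
Let $F_r(x,\Lambda)$ be the minimum of $\Gamma_{\theta,1-\theta}(u_\xi,u_{\xi-r'})$ over the $32$ classes $\cB$. By Proposition \ref{prop:stair}$(ii)$, on arguments with integer difference this staircase is the mean with weights $1-\theta$ and $\theta$. With these weights, $\zeta$ has mean zero. For $y=b+\eta$, with $b\in\cB$ and $\eta\in E$, we have
\[
2(x-\zeta-y)^2-4\zeta\eta+4\zeta x-2\zeta^2=2(x-y)^2+4\zeta b .
\]
If $y\in Y$, this gives $u_\zeta\le f(y)+2(x-y)^2+4\zeta b$, and (a) follows. With $w=2x-z$ it also gives
\[
u_\zeta\ge g(z)-2(x-z)^2+4\zeta w+\min_{b\in\cB}\chi_\zeta(b),\qquad\chi_\zeta(b)=\dist^2(w,b+E)+4\zeta(b-w).
\]
These two lower bounds differ by an integer. So for (b) it is enough that the mean of $\min_b\chi_\zeta(b)$ be at least $\dist^2(w,\Lambda)$. Writing $\tau=|b-w|/r'$, we have
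\[
(\tau-1)_+^2-4\tau\le\chi_\zeta(b)/r'^2\le(\tau+1)^2+4\tau .
\]
If some $b$ has $\tau\le8$, all the others have $\tau\ge24$. Then this $b$ minimizes both functions $\chi_\zeta$, because $113<433$, and the mean is $\dist^2(w,b+E)\ge\dist^2(w,\Lambda)$. Otherwise both minima are at least $17r'^2$, while $\dist(w,\Lambda)\le16r\le r'$. This proves (b).

\textit{From fine to coarse.} For $x\in r\Z$ and each class $\Lambda$ modulo $32r$, we construct $H_r(x,\Lambda)$ such that
\begin{itemize}
\item[(c)] $H_r(x,\Lambda)\ge g(z)-2(x-z)^2$ for $z\in\Lambda\cap Y$;
\item[(d)] $H_r(x,\Lambda)\le f(y)+(y-z)^2-2(x-z)^2$ for $y\in Y$ and $z\in\Lambda$ with $\frac{y+z}2\in\Z\cap(x-r,x]$.
\end{itemize}
By (a) and (b), we may take $H_1(x,\Lambda)=\min_{\Lambda'}F_1(x,\Lambda')$.

To pass from $r$ to $r'$, write $x=X-\xi$, let $\cB$ belong to $\Lambda$, and let $b_0\in\cB\cap[0,32r')$. Put $\alpha=128\xi r'$, $\beta=256r'^2-\alpha\ge128r'^2$ and
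\[
\Psi(u,v)=\Gamma_{\alpha,\beta}\big(u,\ v-8r'(b_0-x-r')\big)+4\xi b_0 .
\]
By Proposition \ref{prop:stair}$(i)$, $\Psi(u,v)=u+4\xi b$ whenever $b\in\cB$ and the number $\Delta=v-u-8r'(b-x-r')$ lies in $[0,\beta]$. For $\eta\in E$ define
\[
H_{r'}(X,\cB+\eta)=\min_\xi\Big\{\Psi\big(H_r(x,\Lambda),H_r(x+2r',\Lambda)\big)+4\xi\eta+2x^2-2X^2\Big\}.
\]
Let $z=b+\eta$. The lower bounds (c) at $(x,z)$ and $(x+2r',z)$ give $\Delta=8r'\eta$, for every $\xi$. For (d), choose the $\xi$ with $\frac{y+z}2\in(x-r,x]$. The upper bounds (d) at $(x,z)$ and $(x+2r',z+4r')$ give $\Delta=8r'(\eta+2r'+2x-y-z)$. In both cases $0\le\Delta\le32r'^2$, so $\Psi$ adds $4\xi b$ to the first bound. Since
\[
4\xi z+2x^2-2X^2=2(x-z)^2-2(X-z)^2,
\]
monotonicity yields (c) and (d) at scale $r'$. Consequently \eqref{eq:goal} holds for
\[
\tilde g(z)=\min_{X\in\{0,N,\dots,32N\}}\big\{H_N(X,z+32N\Z)+2(X-z)^2\big\}.
\]

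\textit{The number of gates.} Only positions $|x|\le CN$ influence the outputs. The argument used only the monotonicity of each staircase and its values at pairs that differ by at most $CN^2$. As $\omega\ge1$, Proposition \ref{prop:stair}$(iii)$ lets us replace each staircase by a circuit with $O(\nu)$ gates. For fixed $X$ and $\cB$, the minima over $\eta$ form two transforms of order $\mu$, and the minima over $\xi$ form one. There are $O(N/r')\cdot O(r)=O(N/\mu)$ pairs $(X,\cB)$. Each change of scale also uses $O(N)$ staircases and $O(N)$ further gates. This proves \eqref{eq:rec}.

Let $\gamma(t)$ be the maximum of $S(2^\nu)/(\nu2^\nu)$ over $1\le\nu\le t$, with $\gamma(t)=0$ for $t<1$. Fix an integer $k\ge2$. If $\nu\ge5k$, split $\nu$ into $k$ parts in $[5,2\nu/k]$. If $5\le\nu<5k$, split it into fewer than $k$ parts in $[5,9]$. The values $\nu<5$ contribute only a constant. Thus \eqref{eq:rec} gives
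\[
\gamma(t)\le C\gamma(2t/k)+Ck .
\]
For $t\ge2$ take $j=\lceil\sqrt{\log t}\,\rceil$ and $k=2^{j+1}$. After $j+1$ iterations the argument of $\gamma$ is less than $1$. Hence $\gamma(t)\le2^{O(\sqrt{\log t})}$, as required. \hfill\qed

\end{document}
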